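# Hiding a Rumor Source from Spies and Snapshots at Once, and the Price of Control Packets on a Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** A message spreads from a uniformly random node of a network. Every other node is a passive spy with probability $p$ and reads all packets it handles, including control data. The adversary also takes a snapshot of the $N$ infected nodes, knowing the age of the message only to within a factor of two. Its detection probability cannot be pushed below order $p+1/N$.

For every finite connected network known in advance, we give one protocol, independent of $p$, that reaches all nodes and has detection probability $O(\Gamma(p+\mathbb E[1/N]))$. Here $\Gamma$ is the sum, over radii up to the diameter, of the reciprocal of the smallest ball size. It is at most logarithmic in the diameter. On bounded-degree expanders and on square tori of fixed dimension at least two, $\Gamma$ is bounded and the protocol is within a constant factor of flooding at every infection size.

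The line is a true exception. Suppose the message must travel in both directions at linear expected speed, nodes share no secrets, and two spies enclose $n$ candidates. We achieve detection probability $O((\log n)^{1/3}/n)$ for all $n$, improving on the known $O(1/\sqrt n)$. We also prove that every such protocol suffers this order for infinitely many $n$.

## I. Introduction

A message that carries no author's name can still betray its author through the way it spreads. Ordinary diffusion is vulnerable both to a snapshot of the infected nodes [4] and to timestamps collected at a few observers [5]. Fanti, Kairouz, Oh, Ramchandran and Viswanath [1] asked whether a protocol can resist these attacks and still spread quickly. Their adaptive diffusion answers the question for snapshots on regular trees.

Much less is settled once there are spies. On the $d$-regular tree, the Tree Protocol of [1], [3] approaches the optimal detection probability $p$ as $d\to\infty$. For fixed $d$ and small $p$, its exact formula is of order $p\log(1/p)$, and part of the tree never receives the message. On the line, [1] observes numerically that timestamps alone give detection probability of order $1/n$. Its guarantee falls to order $1/\sqrt n$ when the spies also read control packets. We show that the first loss is avoidable on a wide class of networks, and we determine how much of the second is unavoidable.

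**Adversaries.** Let $G=(V,E)$ be a connected graph with $n\ge2$ nodes and diameter $D$. The source $v^*$ is uniform on $V$. Let $V_t$ be the set of nodes infected $t$ steps after the start, and put $N_t=|V_t|$. The adversary knows $G$ and the protocol and is computationally unbounded. We consider the three adversaries of [1].

- The *snapshot* adversary sees $V_T$.
- The *spy-based* adversary controls each node other than $v^*$ independently with probability $p$. Spies follow the protocol. They report their coins and the content, endpoints and time of every packet they ever handle. The start time is unknown, so only time differences are informative.
- The *spy+snapshot* adversary sees both, with all times measured from the snapshot. To keep the start time unknown, we draw $T$ independently and uniformly from $\{H,\dots,2H-1\}$. The integer $H\ge1$ is arbitrary and is given to the adversary.

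Accusing the node that informed the first spy succeeds with probability at least $p$ [1]. Accusing a random infected node succeeds with probability $\mathbb E[1/N_T]$. We call detection probability $O(p+\mathbb E[1/N_T])$ *order-optimal*.

**Spreading models.** Time is discrete, and a packet crosses one edge per step. Packets carry the message and arbitrary control data. A node other than the source is silent until it receives a packet. Its program may depend on $G$ and on its own position, and it may use private coins. Nodes share no clock and no secrets, and they know neither $p$ nor $H$.

Let $b(r)$ be the smallest number of nodes in a ball of radius $r$. Flooding reaches $m$ nodes from every source by time $\tau(m)=\min\{r:b(r)\ge m\}$. A protocol has *order-optimal rate* if it takes expected time $O(\tau(m))$ for all $m$.

**Contributions.** Our first result is a protocol, *shuffled flooding*, whose detection probability against all three adversaries is within a factor $O(\Gamma)$ of optimal, where
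$$\Gamma=\sum_{r=0}^{D}\frac1{b(r)}\le 1+\ln(D+1).$$
The network may have cycles and arbitrary degrees. On bounded-degree expanders and on square tori of fixed dimension at least two, both detection and rate are order-optimal. Unlike adaptive diffusion, the protocol uses a public structure computed from $G$ in advance, and its constants are not $1+o(1)$.

Our second result is that, on the line at linear speed, readable control packets cost a factor of exactly order $(\log n)^{1/3}$ in the worst case over spy spacings up to $n$. It follows that $\Gamma$ cannot be replaced by a constant on all networks.

**Related work.** Adaptive diffusion was introduced in [2] and extended in [1], [3], which are the closest earlier results. Rácz and Richey [6] studied independent repetitions on regular trees. Mödinger, Lorenz and Hauck [7] modified the protocol for peer-to-peer networks and removed its hop counter because it leaks information. Dandelion [8] brings spy-based detection close to $p$ by first relaying along a path in an overlay. During that phase the infection grows only linearly, and a snapshot shows the source at one end of the path. Differential privacy of gossip against curious nodes is studied in [9], [10].

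Several tools are borrowed. The nested cells follow Christ [11], and random pauses are familiar from stop-and-go mixes [12]. The sum of maximal likelihoods that we bound is the quantity behind maximal leakage [13]. Our line protocol is a multiplicative cascade [14]. Spreading small fluctuations over many scales also drives the list labeling algorithm of [15]. The converse uses the fact that a bounded process cannot fluctuate at many scales, which underlies selective prediction [16], [17].

**Organization.** Section II describes shuffled flooding, and Section III states its guarantees. Section IV treats the line. Section V lists open questions, and Section VI contains the proofs. We write $\log$ for the base-two logarithm, and $\lesssim$ hides an absolute constant.

## II. Shuffled flooding

The Tree Protocol loses order $p$ each time the infection grows by a constant factor, because the adversary can tell how large the infection was when it met the first spy. Our protocol conceals this size. It runs in stages of geometrically increasing duration. Within a stage, new regions are served in an order independent of the source. Between stages, a random pause blurs the timing of everything earlier.

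Define target sizes by
$$m_0=1,\qquad m_{k+1}=\min\{\,b(2^{k+1}),\ 4m_k^2/2^k\,\}.\tag{1}$$
Let $L$ be the first index with $m_L=n$, and put $w_k=\log(2m_k/2^k)$. Since $b(r)\ge\min\{n,r+1\}$, induction gives $2^k\le m_k\le m_{k+1}$ for $k<L$. Hence
$$w_0=1,\qquad w_k\ge1,\qquad w_{k+1}\le2w_k\qquad(k<L).\tag{2}$$

**Lemma 1.** There are nested partitions of $V$ into *classes* of levels $0,\dots,L$. Level $0$ consists of singletons, and level $L$ consists of $V$. Every level-$k$ class has between $m_k$ and $8m_k$ nodes, any two of which are within distance $40\cdot2^k$ in $G$.

(Proof in Section VI-A.)

The classes form a tree, with classes of different levels regarded as distinct. Choose a *hub* in each class. The *link* of a level-$k$ class, $k<L$, is a fixed shortest path from its hub to the hub of its parent. Its length is at most $\ell_k=80\cdot2^k$. Different links may overlap.

A packet's only control data are the name of its link and its direction. It moves one edge per step and then waits at the far end, so that it *arrives* exactly $\ell_k$ steps after launch.

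To *flood* a class is to launch a packet down its link. On arrival, the hub floods all its children at once. A level-$k$ class is *complete* $d_k=\ell_0+\dots+\ell_k<160\cdot2^k$ steps after it is flooded. Put
$$\Delta_k=\lceil320\cdot2^k/w_k\rceil,\qquad I_k=\lceil w_k\rceil+5.$$

**Protocol 1 (Shuffled flooding).** Initially the class $\{v^*\}$ is complete. For $k=0,\dots,L-1$, let $Y$ be the level-$k$ class of the source and let $X$ be its parent. Stage $k$ runs as follows.

1. The hub of $Y$ pauses for a time uniform on $\{1,\dots,2^k\}$ and then launches a packet up its link.
2. On arrival, the hub of $X$ puts all children of $X$, including $Y$, in a uniformly random order. It cuts the list into batches $0,1,2,\dots$ of sizes $1,2,4,\dots$, the last possibly smaller.
3. At time $i\Delta_k$ after the arrival, it floods every child in batch $i$ except $Y$.
4. At time $I_k\Delta_k+d_k$ after the arrival, $X$ is declared complete and the stage ends.

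The class $X$ has at most $8m_{k+1}/m_k\le2^{w_k+4}$ children, so $I_k$ batches suffice. Every link is used exactly once. However a class becomes complete, the links of all classes strictly below it have then been traversed.

## III. Spy+snapshot adversarial model

### A. Main result

**Theorem 2.** There is an absolute constant $C$ such that Protocol 1 has the following properties on every finite connected graph.

(a) From every source, $N_t\ge m_k$ whenever $t\ge C2^k$ and $k\le L$.

(b) Against the snapshot adversary, even if it knows $T$, every snapshot satisfies
$$\max_v\ \mathbb P(v^*=v\mid V_T)\le C\Gamma/N_T.$$

(c) Against the spy+snapshot adversary, for all $p$ and $H$, every estimator $\hat v$ and every set $\mathcal M$ of sizes,
$$\mathbb P(\hat v=v^*,\,N_T\in\mathcal M)\le C\Gamma\Big(p+\mathbb E\Big[\frac{\mathbf 1\{N_T\in\mathcal M\}}{N_T}\Big]\Big).\tag{3}$$

(d) Against the spy-based adversary, $\mathbb P(\hat v=v^*)\le C\Gamma(p+1/n)$ for all $p$.

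(Proof in Section VI-B.)

### B. Families of networks

**Corollary 3.** Protocol 1 has the following running times.

(a) On every connected graph, it reaches all nodes in time $O(D\log(2n/D))$.

(b) If $b(r)\ge\min\{n,2^{cr}\}$ for all $r$, with $c>0$, it reaches $m\ge2$ nodes in time $O_c(\log m)$, and $\Gamma=O_c(1)$.

(c) On every vertex-transitive graph, it reaches $m$ nodes in time $O(\tau(m)+\log m)$.

(Proof in Section VI-C.)

When degrees are bounded, $\tau(m)=\Omega(\log m)$. Thus rate and detection are both order-optimal on bounded-degree expanders. The same holds on bounded-degree vertex-transitive graphs with bounded $\Gamma$, such as square tori of fixed dimension at least two.

Some uncertainty about the start time is needed. Take any protocol of order-optimal rate on a two-dimensional square torus, let $1/n\le p\le1/2$, and reveal the start time. The $m$-th recipient, with ties broken in a fixed order, is the first spy with probability $p(1-p)^{m-1}$. With probability at least $1/2$, it is reached at a time $t=O(\sqrt m)$. A uniform guess within distance $t$ of it then succeeds with probability $\Omega(1/m)$. Summing over $m<1/p$ gives $\Omega(p\log(1/p))$.

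## IV. The price of control packets on a line

We now take the network $\mathbb Z$. As in [1, Section VI], spies occupy nodes $l$ and $l+n+1$, and the source is uniform on the $n$ nodes between them. Let $P_n$ be the supremum of the spy-based detection probability over $l$ and over estimators. A protocol has *slowdown* $A$ if, from every source $v$, it reaches every node $v+y$ in expected time at most $A|y|$.

**Theorem 4.**

(a) There is a protocol with slowdown $4$ and $P_n\lesssim(\log n)^{1/3}/n$ for all $n\ge2$.

(b) For every $A$ there is $c>0$ such that every protocol with slowdown $A$ satisfies
$$\max_{q\le n}\ qP_q\ge c(\log n)^{1/3}\qquad\text{for all }n\ge2.$$
In particular, $P_n\ge c(\log n)^{1/3}/n$ for infinitely many $n$.

(Proofs in Sections VI-D and VI-E.)

The exponent balances two attacks. If the speed of a front varies by a relative amount $\sigma$ at the scale of its age, the spies can triangulate and gain a factor $1/\sigma$ over guessing. But a front of linear speed can vary this much at only about $1/\sigma^2$ scales at a time. The scales at which it varies therefore reveal its age, which gains a factor $\sigma^2\log n$. The following protocol equalizes the two gains.

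**Protocol 2 (Cascade spreading).** One front leaves the source in each direction. For either front, set $c_0=v^*$, and let $c_g$ be the first multiple of $2^{g^3}$ strictly beyond $c_{g-1}$. The edges between $c_{g-1}$ and $c_g$ have *tier* $g$. Put
$$S_g=\{j\in\mathbb Z_{\ge0}:(g-2)^3-5\le j\le g^3\},\qquad \sigma_g=|S_g|^{-1/2}.$$
A dyadic interval of scale $j$ consists of the edges between two consecutive multiples of $2^j$. Each direction, tier $g$ and dyadic interval $J$ with scale in $S_g$ has an independent standard Gaussian $Z_{\pm,g,J}$. At tier $g$, the nominal delay on edge $e$ is
$$\delta_{\pm,g}(e)=1+\exp\Big(\sigma_g\sum_{J\ni e}Z_{\pm,g,J}\Big).\tag{4}$$
Each Gaussian is drawn when first needed. The packet crossing $e$ carries its tier and only the Gaussians that occur in (4).

Nominal time starts at a uniform point of $[0,1)$. Actual arrival times are nominal times rounded up, and the packet also carries the fractional part of its nominal time.

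A protocol might try to escape Theorem 4(b) by first spreading in one direction only. The snapshot adversary rules this out.

**Corollary 5.** For every $A\ge1$ there is $c>0$ such that the following holds on the $n$-node path for all large $n$. Suppose a protocol reaches $m$ nodes in expected time at most $Am$, for all sources and all $m\le n$. Suppose it also satisfies (3) at $p=0$ with $A$ in place of $C\Gamma$. Then for some $p\in[n^{-1/2},1/2]$, the spy-based adversary succeeds with probability at least $cp(\log n)^{1/3}$.

(Proof in Section VI-F.)

In particular, Theorem 2 is false on paths if $\Gamma$ is replaced by a constant, whatever protocol is used.

## V. Future directions

On general networks, a gap remains between the factor $\log D$ allowed by Theorem 2 and the factor $(\log D)^{1/3}$ in Corollary 5. Also, $\Gamma$ depends on the smallest balls, so one long pendant path makes it large. A version based on typical balls would suit sparse random graphs better. Finally, we do not know whether (3) can be achieved at order-optimal rate without a precomputed hierarchy, or against spies who delay and drop packets.

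## VI. Proofs

### A. Proof of Lemma 1

We first show that $m_{k+2}\ge\min\{n,2m_k\}$ when $k+2\le L$. If the second term of (1) determines $m_{k+2}$, then $m_{k+2}\ge4m_{k+1}$. Otherwise $m_{k+2}=b(4\cdot2^k)$. A ball of radius $4r$ that is not all of $V$ contains two disjoint balls of radius $r$, which proves the claim. Consequently $\sum_{j\le k}m_j\le4m_k$ for $k<L$.

Let $U_0=V$, and let $U_i$ be a maximal subset of $U_{i-1}$ with pairwise distances greater than $8^i$. Assign each point of $U_{i-1}$ to a nearest point of $U_i$. Composing these assignments gives nested partitions into *cells*. A cell of order $i$ lies within distance $\frac87 8^i$ of its center $z\in U_i$.

This cell also contains the ball of radius $8^i/4$ about $z$. Indeed, a node in that ball has its order-$(i-1)$ center within $8^i(\frac14+\frac17)<8^i/2$ of $z$, so that center is assigned to $z$.

For $k\ge1$, take the least $i$ with $8^i\ge4\cdot2^k$. Then $8^i\le16\cdot2^k$, so cells of order $i$ have diameter at most $40\cdot2^k$ and at least $b(2^k)\ge m_k$ nodes.

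Inside each cell, collect level-$(k-1)$ classes one at a time, closing a group as soon as it has at least $m_k$ nodes. Add any remainder to the last closed group. These groups are the level-$k$ classes. The largest class size grows by at most $2m_k$ at level $k$, so it is at most $2\sum_{j\le k}m_j\le8m_k$ for $k<L$. At level $L$ the only class is $V$. ∎

### B. Proof of Theorem 2

Fix $k<L$. Let $j\le k$ be the last index at which $m_j$ is given by the first term of (1), or $j=0$ if there is none. Then
$$w_k=2^{k-j}w_j,\qquad\text{where } j=0 \text{ or } m_j=b(2^j)<n.\tag{5}$$
In the second case, $2^j<D$ and
$$2^{-w_j}=\frac{2^{j-1}}{b(2^j)}\le\sum_{2^{j-1}<r\le2^j}\frac1{b(r)}.$$
Since $\sum_{i\ge0}2^{-2^iw}\le2\cdot2^{-w}$ for $w\ge1$, we obtain
$$\sum_{k<L}2^{-w_k}\le2\Gamma.\tag{6}$$

**Spreading rate.** By (2), $1\le w_k\le2^k$, so stage $k$ lasts $\Theta(2^k)$ steps. This proves (a). Apart from its pause, the duration of a stage depends only on $k$.

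**Size of a snapshot.** Suppose the snapshot falls in stage $k$, when $F$ children of $X$ are complete, counting $Y$. We claim that
$$N_T\lesssim\Gamma Fm_k.\tag{7}$$
A flooded child launches packets on its level-$j$ links $d_j$ steps before it is complete. If $i$ is the first incomplete batch, then batch $i+a$ has launched such packets only if $a\Delta_k<d_j$. So $O(F2^{d_j/\Delta_k})$ children have used level-$j$ links.

Each child accounts for at most $8m_k/m_j$ such links, each with at most $81\cdot2^j$ nodes. Put $u_j=2^{j-k}w_k$. Then $d_j/\Delta_k\le u_j/2$, and $u_j\le w_j$ by (2). Hence
$$N_T\lesssim Fm_k\sum_{j\le k}2^{-w_j+u_j/2}.$$
The terms with $u_j\le1$ sum to $O(\Gamma)$ by (6). The others are at most $2^{-u_j/2}$, and they sum to $O(1)$ because $u_j$ doubles with $j$. This proves (7).

**The adversary's view.** Fix the spy set $\Sigma$. A link is *tapped* if it contains a spy, endpoints included. Let $Q$ be the number of tapped links. We give the adversary an enlarged view $O$ consisting of:

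- the direction and launch time on every tapped link, with the snapshot at time $0$;
- the orders drawn by hubs that are spies;
- the set $V_T$;
- the current class $X$ and the set of its complete children, or the fact that the run has ended.

This view determines all spy reports. In particular, it determines a spy's pause, because all links at that hub are tapped.

Call a class *dirty* if it is the top class, or if its own link or that of a descendant is tapped. Otherwise call it *clean*. A clean class contains no spy, and the hub of its parent is not a spy.

Let $\mathcal G$ be the event that $Q=0$, or that the snapshot falls in a stage where $Y$ is clean and at least half of the complete children of $X$ are clean. Write $\mathbb P_v$ for probability given $\Sigma$ and source $v$.

**Detection on $\mathcal G$.** Consider a run from $v\in Y$ with the snapshot in stage $k$ and with $\mathcal G$ true. Let $v'$ lie in any clean complete child $Y'$.

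Start instead from $v'$, with the same $T$, the same pause lengths and the same coins in later stages. Exchange $Y$ and $Y'$ in the order drawn at $X$. This exchange preserves probabilities. It also preserves the view, since both children are complete and neither has a tapped link at or below it. Thus
$$\mathbb P_{v'}(O=o)\ge\mathbb P_v(O=o,\mathcal G).$$
There are at least $Fm_k/2$ choices of $v'$, and the source is uniform on $V\setminus\Sigma$ given $\Sigma$. By (7),
$$\mathbb P(v^*=v,\ \mathcal G\mid\Sigma,O)\lesssim\Gamma/N_T\qquad\text{for every }v.\tag{8}$$
If $Q=0$ and the run has ended, the posterior is uniform on $V$, so (8) holds in that case too. The argument works for each fixed $T$. Taking $\Sigma=\emptyset$ proves (b).

**Detection off $\mathcal G$.** Assume $Q\ge1$. For a set $S$ of sources and an event $\mathcal E$, define
$$\Lambda(S,\mathcal E)=\sum_o\max_{v\in S}\mathbb P_v(O=o,\mathcal E).$$
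This quantity is subadditive in both arguments. It bounds $\sum_{v\in S}\mathbb P_v(\hat v=v,\mathcal E)$ for every estimator. We will prove
$$\Lambda(V\setminus\Sigma,\mathcal G^c)\lesssim Q.\tag{9}$$

We use one counting rule. Suppose that for every $v\in S$ the following conditions hold.

- On $\mathcal E$, we have $O=\Phi(W,\zeta)$ and $W\in\mathcal W$.
- The coins $\zeta$ are independent of $W$.
- $\Phi$, $\mathcal W$ and the law of $\zeta$ do not depend on $v$.
- Every value of $W$ has probability at most $\theta$.

Then $\mathbb P_v(O=o,\mathcal E)\le\theta\sum_{w\in\mathcal W}\mathbb P(\Phi(w,\zeta)=o)$, and therefore
$$\Lambda(S,\mathcal E)\le\theta|\mathcal W|.\tag{10}$$
If $\mathcal E$ also forces $\zeta$ into a set of probability at most $\varepsilon$ that depends only on $W$, the bound gains a factor $\varepsilon$.

The dirty classes form a rooted subtree. Call one a *junction* if it is the top class, or its own link is tapped, or it has at least two dirty children. Every leaf of this subtree has a tapped link, so there are at most $2Q$ junctions.

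The other dirty classes form maximal chains, each directly above its own junction, so there are at most $2Q$ chains. Each dirty child of a junction leads down to a different junction. Hence junctions have at most $2Q$ dirty children in total.

Let $X(v)$ be the lowest dirty class containing $v$. At most $Q$ sources have $X(v)$ at level $0$, and each contributes at most $1$ to (9). Every other source lies in a clean child of $X(v)$. For such a source, $\mathcal G$ can fail only in the following three cases.

*Case 1: $X(v)$ is a junction and is complete at the snapshot.* Fix the junction. Let $W$ be the time at which the upward packet arrives at its hub. Let $\zeta$ consist of the order drawn there and all later coins.

These determine the view, whichever clean child contains the source. We have $-2H<W\le0$, and the randomness of $T$ gives $\theta=1/H$. So each junction contributes at most $2$.

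*Case 2: $X(v)$ lies on a chain and is complete at the snapshot.* Fix the chain $Y_a\subseteq\dots\subseteq Y_e$, indexed by level, and let $Y_{a-1}$ be the junction below it. Split the event according to the highest chain class $Y_c$ that is complete at the snapshot. Only sources with $X(v)$ at level at most $c$ contribute to this part.

Let $u$ be the launch time down the link of $Y_{a-1}$, and let $s$ be the launch time up the link of $Y_c$. All tapped links below $Y_c$ belong to the deterministic flood launched at time $u$. Hence the view is a function of $W=(u,s)$ and the coins drawn after time $s$.

Given all other randomness, $u$ determines $T$, and $s-u$ determines the pause of stage $c$. So we may take $\theta=2^{-c}/H$. On the event in question, $0\le s-u\lesssim2^c$ and $-2H<u\le0$. By (10), the part $c=e$ contributes $O(1)$.

If $c<e$, then $Y_{c+1}$ is not yet complete, so $|u|\lesssim2^c$ and the contribution is $O(2^c/H)$. Moreover, $Y_c$ can be complete only if $2^c\lesssim H$. Summing over $c$, each chain contributes $O(1)$.

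*Case 3: $X(v)$ is the current class, and more than half of its complete children are dirty.* The source's child is clean and complete, so at least two children are dirty and $X(v)$ is a junction. Suppose it has $B$ children, of which $q$ are dirty.

Fix the clean child containing the source, and use $W$ and $\zeta$ from Case 1. The value of $W$ determines the number $t$ of initial list positions whose batches are complete. The event requires more than $t/2$ of these positions to hold dirty children. By Markov's inequality, this has probability at most $2q/B$. Each clean child therefore contributes at most $4q/B$, and the junction contributes at most $4q$.

Summing the three cases proves (9).

**Conclusion.** We may assume $p\le1/2$. Let $\mu$ be the law under which each node of $V$ is a spy independently with probability $p$. For $v\notin\Sigma$, the pair $(v,\Sigma)$ has probability $\mu(\Sigma)/(n(1-p))$. By (9) and (6),
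$$\mathbb P(\hat v=v^*,\mathcal G^c)\lesssim\frac{\mathbb E_\mu Q}{n}\le\frac pn\sum_{k<L}\frac n{m_k}(\ell_k+1)\lesssim\Gamma p.$$
Together with (8), this proves (c). For (d), choose $H$ larger than the duration of the run. Then $N_T=n$, and the spy-based view is a function of the spy+snapshot view. ∎

### C. Proof of Corollary 3

Fix $k<L$ and take $j$ from (5). Each part follows from Theorem 2(a) and the corresponding estimate below.

(a) We have $2^k/D\le2^{k-j}\le w_k\le\log(2n/2^k)$. Hence $2^k\le D\log(2n/D)$.

(b) For $j\ge1$, we have $w_j\ge\max\{1,c2^j-j\}$. Also $w_0=1$. So $w_j\ge c'2^j$ for some $c'>0$ depending only on $c$, and $m_k\ge2^{c'2^k-1}$. In addition, $\Gamma\le\sum_{r\ge0}2^{-cr}+(D+1)/n=O_c(1)$.

(c) If $j=0$, then $m_k\ge2^{2^k-1}$. Otherwise put $a=2^{j-1}$. By a theorem of Meir and Moon [18], a connected graph with $N$ nodes is covered by at most $\max\{1,N/(a+1)\}$ balls of radius $a$.

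Apply this to a ball of radius $t$ and double the covering radii. All balls of a given radius in $G$ have the same size, so $y(t)=\max\{1,b(t)/a\}$ satisfies
$$y(t+a)\le y(t)\,b(2a)/a=y(t)2^{w_j}.$$
Iterating $2^{k-j}$ times from $y(0)=1$ gives $b(2^{k-1})\le a2^{w_k}\le m_k$. ∎

### D. Proof of Theorem 4(a)

The exponent in (4) is a standard Gaussian. Each nominal delay thus has mean $1+e^{1/2}<3$, and rounding adds less than one step in total. The slowdown is at most $4$.

We may assume $n\ge64$. Write $r=l+n+1$. The spies' view amounts to the two tiers, the two lists of Gaussians, and the difference $\Theta$ between the nominal arrival times at $r$ and $l$. The remaining fractional part is uniform and independent of all of these and of the source.

By symmetry, it suffices to show that $\sum_v\mathbb P_v(\hat v=v)\lesssim g_*$ over the sources $v\ge l+n/2$, where $g_*=(\log n)^{1/3}+2$.

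**Tiers.** We have $|c_g-c_{g-1}|\le2^{g^3}$ and $|c_g-v|\le2^{g^3+1}$. For $g\ge3$, the nodes $c_{g-2}$ and $c_{g-1}$ are distinct multiples of $2^{(g-2)^3}$. So every tier used between the spies satisfies $(g-2)^3\le\log n$, that is, $g\le g_*$. A tier used at distance at least $n/4$ from the source also satisfies $2^{g^3}\ge n/8$. Only $O(1)$ tiers satisfy both conditions.

Fix a dyadic interval $J$ inside $[l+1,l+n/4]$ with $n/32<|J|\le n/16$. The left front can change tier this far from the source only at a multiple of $|J|$. It therefore crosses $J$ at a single tier $g_J$. The inequalities above show that the scale of $J$ belongs to $S_{g_J}$.

Partition the sources according to the tiers $g_l,g_r$ seen by the spies, the tier $g_J$, and the node $c_{g_r}$ of the *left* front. That node is a multiple of $2^{g_r^3}$ in $[r-4\cdot2^{g_r^3},r]$, so it has at most five possible values. Each value of $g_r$ thus gives $O(1)$ parts.

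**One part.** Fix a part $S$ and put $\sigma=\sigma_{g_J}$, so that $1/\sigma\lesssim g_*$. Use the same Gaussian family for all sources. Reveal every Gaussian except $Z=Z_{-,g_J,J}$, which neither spy sees. For $v\in S$, the only remaining observation is
$$\Theta=\theta_v-Ye^{\sigma Z},$$
where $\theta_v$ and $Y$ are known and $Y$ does not depend on $v$.

The density $f$ of $Ye^{\sigma Z}$ is unimodal, with maximum at most $1/(\sigma Y)$. Put $\Omega=\max_{v\in S}\theta_v-\min_{v\in S}\theta_v$. Then
$$\sum_{v\in S}\mathbb P_v(\hat v=v)\le\mathbb E\int\max_{v\in S}f(\theta_v-x)\,dx\le1+\frac1\sigma\,\mathbb E\frac{\Omega}{Y}.\tag{11}$$
The variable $Y$ is a sum of $|J|$ exponentials of centered Gaussians of variance at most one. Jensen's inequality gives $\|1/Y\|_2\lesssim1/n$.

Within $S$, the right front uses only tiers $i\le g_r$, and the left front's delays beyond $c_{g_r}$ do not depend on $v$. So only tiers $i\le g_r$ contribute to $\Omega$. By Cauchy–Schwarz, the time that a front spends at tier $i$ between the spies is, for every source, at most
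$$\Big(\min\{n,2^{i^3}\}\sum_e\delta_{\pm,i}(e)^2\Big)^{1/2},$$
where $e$ ranges over the edges between the spies. This has $L^2$ norm $O(n\eta_i)$, where $\eta_i=\min\{1,(2^{i^3}/n)^{1/2}\}$.

Only $O(1)$ tiers up to $g_*$ have $\eta_i=1$, and the smaller values decay at least geometrically as $i$ decreases. Hence $\|\Omega\|_2\lesssim n\eta_{g_r}$. By Cauchy–Schwarz, (11) is $O(1+g_*\eta_{g_r})$. Summing over $g_r\le g_*$ gives $O(g_*)$. ∎

### E. Proof of Theorem 4(b)

Let the source $v$ be uniform on a finite interval $I$, and suppose every node is reached almost surely. Let $\alpha(y)$ be the time taken to reach $v+y$, interpolated linearly to real $y$. Then $\alpha(0)=0$, and $\alpha$ increases with slope at least $1$ away from $0$. Define
$$\kappa(q)=\sup_{\hat v}\sum_{B=1}^q\mathbb P\big(\hat v=v\text{ when the spies are at }v+B-q-1\text{ and }v+B\big).$$
Uniform guessing shows that $\kappa(q)\ge1$.

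**Lemma 6.** Let $\beta\ge3$, and let $\lambda\ge1$ be an integer. Suppose the network is a line or path extending at least $8\cdot2^\lambda$ beyond each end of $I$, and that
$$\mathbb P\big(\max\{\alpha(y),\alpha(-y)\}\le\beta y\big)\ge0.99\qquad(1\le y\le8\cdot2^\lambda).\tag{12}$$
Then for some $M\in\{1,2,4,\dots,2^\lambda\}$, we have $\kappa(q)\ge c(\beta)\lambda^{1/3}$ for all $q\in[M,2M]$, where $c(\beta)>0$.

*Proof.* We may give the adversary the infection times outside the two spies, up to the common shift. The nodes beyond a spy interact with the rest only through packets that the spy sees. Given these packets, their private coins are independent of the source and of all other coins, with a conditional law that the adversary knows. It can therefore sample their infection times with the correct joint distribution.

With $M$ ranging over the stated values, put
$$K=\max_M\min_{M\le q\le2M}\kappa(q),\qquad\sigma=\frac1{200\beta K},\qquad w=\Big\lceil\frac{800\ln\beta}{\sigma^2}\Big\rceil.$$
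For the right front, let $s(x,h)=(\alpha(x+h)-\alpha(x))/h$ and
$$\rho(x,h)=\frac{|s(x+h,h)-s(x,h)|}{s(x+h,h)+s(x,h)}.$$
Call $(x,h)$ *rough* if $\rho(x,h)>\sigma$. Let $R_j^+(x)$ be the fraction of real $h\in[2^j,2^{j+1}]$ for which $(x,h)$ is rough. Define $R_j^-(x)$ in the same way for the left front.

**Step 1: large scales are often rough.** We claim that for $j\le\lambda$ and $1\le x\le\sigma2^j$,
$$\mathbb E R_j^+(x)+\mathbb E R_j^-(x)\ge0.9.\tag{13}$$
Put $M=2^j$ and choose $q\in[M,2M]$ with $\kappa(q)\le K$. Consider the terms $B=1,\dots,M$ of $\kappa(q)$.

The adversary draws $U$ uniformly from $[0,1)$. Put $h=M+B-1+U$ and $h'=3M-h$. When $B$ is uniform, both $h$ and $h'$ are uniform on $[M,2M]$. The points $v+x+h$ and $v-x-h'$ lie at or beyond the spies, at positions that the adversary knows. For $z\in[M,2M]$, it can therefore compute
$$\begin{aligned}\Psi(z)={}&[\alpha(x+h+z)-\alpha(x+h)]\\&-[\alpha(-x-h'-(3M-z))-\alpha(-x-h')]\\&-[\alpha(x+h)-\alpha(-x-h')].\end{aligned}$$
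This function increases with slope at least $2$. At the true value $z=h$,
$$\Psi(h)=\xi_+-\xi_-+\alpha(-x)-\alpha(x),$$
where $\xi_+=\alpha(x+2h)-2\alpha(x+h)+\alpha(x)$, and $\xi_-$ is its analogue on the left with $h'$.

Suppose that $(x,h)$ is not rough on the right, that $(x,h')$ is not rough on the left, and that the events in (12) hold for $y=x$ and $y=5M$. Then $|\xi_\pm|\le5\sigma\beta M$, so $|\Psi(h)|\le11\sigma\beta M$.

At most $11\sigma\beta M+1\le12\sigma\beta M$ values $z\equiv U\pmod1$ satisfy $|\Psi(z)|\le11\sigma\beta M$. The adversary picks one of them uniformly, and a correct choice identifies $v$. Since $\kappa(q)\le K$, the supposed event has probability at most $12\sigma\beta K=0.06$. Allowing $0.02$ for the failure of the two events from (12) gives (13).

**Step 2: few small scales are rough.** Let $0\le k\le\lambda$, and let $x$ be uniform on $[2^k,2^{k+1})$. We claim that on either side
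$$\mathbb P\Big(\sum_{0\le j<k}R_j^\pm(x)\ge w\Big)\le0.02.\tag{14}$$
Consider the right side, and fix a realization with $\alpha(2^{k+2})\le\beta2^{k+2}$. Extend the slope of $\alpha$ periodically from $[0,2^{k+2})$. Let $\varphi(h)$ be the average of $\ln s(\cdot,h)$ over one period. Slopes are at least $1$ and have mean at most $\beta$, so Jensen's inequality gives $0\le\varphi(h)\le\ln\beta$. Also,
$$\ln s(x,2h)-\tfrac12\ln s(x,h)-\tfrac12\ln s(x+h,h)=-\tfrac12\ln(1-\rho(x,h)^2)\ge\tfrac12\rho(x,h)^2.$$
Thus the average of $\rho(\cdot,h)^2$ over a period is at most $2(\varphi(2h)-\varphi(h))$.

Sum over $h=2^j\theta$ for $0\le j<k$, and average over $\theta\in[1,2]$. The sum telescopes to at most $2\ln\beta$. The range $[2^k,2^{k+1})$ is a quarter of the period, and for these $x$ and $h$ the periodic extension changes nothing. Hence the mean over $x$ of $\sum_{j<k}R_j^+(x)$ is at most $8\ln\beta/\sigma^2\le w/100$. Markov's inequality and (12) give (14).

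**Step 3: roughness reveals the age.** If $11w>\lambda/2$, then $K^2\ge c(\beta)\lambda$ and we are done. Otherwise take any $q\in[2^\lambda,2^{\lambda+1}]$.

The adversary chooses one of the two spies at random, and a reference point at a uniform distance in $[0,1)$ beyond it. Let $x$ be the unknown distance from the source to this point. The numbers $R_j(x)$ on the chosen side depend only on infection times beyond the reference point. The adversary can thus compute
$$\hat\jmath=\min\Big\{j\le\lambda:\sum_{i=0}^{j}R_i(x)\ge w\Big\},$$
and it guesses arbitrarily if this set is empty.

Suppose the distance from the source to the chosen spy is uniform on the integers in $[2^k,2^{k+1})$, where $0\le k\le\lambda/2$. Then $x$ is uniform on that real interval. For $k+w\le j<k+11w$, we have $j\le\lambda$ and $x\le\sigma2^j$.

By (13), the sum of these $10w$ values $R_j(x)$ has mean at least $4w$. It is at most $10w$, so it is at least $w$ with probability at least $1/3$. Together with (14), this gives $k\le\hat\jmath<k+11w$ with probability at least $0.3$.

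The adversary now guesses $k$ uniformly among the $11w$ integers in $(\hat\jmath-11w,\hat\jmath]$. It then guesses the distance to the source uniformly in the corresponding dyadic range, treating an invalid guess as a failure. Each $k\le\lambda/2$ has $2^k$ distances, so it contributes at least $0.3/(11w)$ to $\kappa(q)$.

Therefore $K\ge0.01\lambda/w$. Since $w=O_\beta(K^2)$, we obtain $K^3\ge c(\beta)\lambda$. ∎

To deduce Theorem 4(b), note that slowdown $A$ implies (12) with $\beta=400A$ by Markov's inequality. For $n\ge4$, take the largest $\lambda$ with $2^{\lambda+1}\le n$, and take $|I|=n$. For $q\le n$, at most $2n$ placements of the spies occur in $\kappa(q)$, and each contributes at most $qP_q/n$. So $\kappa(q)\le2qP_q$, and Lemma 6 gives the bound. The cases $n<4$ follow from $P_1=1$.

Finally, $qP_q\le q$, so the maximizing $q$ tends to infinity with $n$. This gives the last assertion of the theorem. ∎

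### F. Proof of Corollary 5

Let $I$ be the middle half of the path, and take the largest $\lambda$ with $2^{\lambda+1}\le\sqrt n$. Fix $1\le y\le8\cdot2^\lambda$, and put
$$y'=\lceil y\rceil,\qquad m=\lceil2000Ay'\rceil,\qquad H=\lceil1000Am\rceil.$$
For large $n$ we have $m\le n$, and Markov's inequality gives $\mathbb P(N_T<m)\le0.001$.

Consider the estimator that guesses uniformly among the $y'$ leftmost and the $y'$ rightmost infected nodes. Apply the assumed form of (3) with $\mathcal M=\{m,\dots,n\}$. It shows that the probability that $N_T\ge m$ and the source is one of these nodes is at most $2y'A/m\le0.001$.

Outside these two events, both $v^*-y'$ and $v^*+y'$ are infected by time $2H=O(A^2y)$. After conditioning on $v^*\in I$, we obtain (12) with $\beta=O(A^2)$.

Take $M$ from Lemma 6 and set $p=1/(2M)$. The adversary identifies the nearest spy on each side of the source from the directions in which the first packets travel. For each $q$ and $B$, these spies are at $v^*+B-q-1$ and $v^*+B$ with probability $p^2(1-p)^{q-1}$. Hence the optimal detection probability is at least
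$$\mathbb P(v^*\in I)\sum_{q=M}^{2M}p^2(1-p)^{q-1}\kappa(q)\ge c\,p\,(\log n)^{1/3}.\qquad∎$$
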